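# A Dichotomy for Link-by-Link Resource Allocation: Efficiency Loss and Intractable Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study networks in which every link sells its fixed capacity through a separate copy of one mechanism, and users with concave utilities anticipate the effect of their bids. Messages and payments are arbitrary. We assume that the cost of capacity to a user is convex, that equilibrium on a single link exists and fixes the rate of every strictly concave user, and that a user with negligible value receives a negligible share. We show that such mechanisms fall into two classes. If the mechanism has no efficiency loss on a single link, then on every network its equilibria are the solutions of a convex program, and price feedback finds an approximate one in polynomially many rounds. If it has any loss, however small, then its network equilibria encode arbitrary smooth fixed point problems. Every nonempty compact subset of Euclidean space is then an affine image of some equilibrium set. Computing an equilibrium to a small constant accuracy is PPAD-hard, even when utilities come from multipath routing. For general concave utilities, reaching inverse polynomial accuracy on $J$ links can require $2^{\Omega(J^{1/3})}$ bits of communication between two users. The second class contains Kelly's mechanism, as well as variants whose efficiency is arbitrarily close to one.

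## 1 Introduction

A large network cannot easily run one market for all of its capacity. A natural alternative is to let each link run a small market of its own, and to leave it to the users to assemble routes from what they buy. In Kelly's mechanism [1], for example, a link divides its capacity in proportion to the payments it receives. Johari and Tsitsiklis [2] proved that when users anticipate prices, this mechanism retains at least 3/4 of the optimal aggregate utility at every Nash equilibrium. Their guarantee holds on every network and for all concave utilities, because a network equilibrium decomposes into equilibria of single link games.

Much later work has sought better rules for a single link. Sanghavi and Hajek [3] reach 7/8 for two users who pay their bids. Caragiannis, Fotakis, and Skoulakis [4] give uniform price mechanisms whose efficiency is arbitrarily close to one. Fully efficient equilibria can be obtained with more elaborate payments [5, 6, 7]. This literature suggests a tradeoff, in which a designer accepts a small loss in return for a simple system.

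A guarantee at equilibrium is useful to the extent that the equilibrium can be predicted and reached. On a single link, Kelly's mechanism has a unique equilibrium, which solves a convex program [8, 2], and learning algorithms converge to it under suitable conditions [9, 10]. For networks, uniqueness was left open in [2]. That paper ends by proposing a larger goal: distributed dynamics for self-interested users, driven only by price feedback, in the manner of [11]. The question is pressing because the guarantee does not survive incomplete information [12].

In this paper we ask which link mechanisms meet this goal. We allow arbitrary messages and payments, and require neither smoothness nor symmetry. We make three assumptions, all concerning a single link: costs are convex, equilibrium is well defined, and capacity is not given to users who do not value it. Under these assumptions, the answer depends only on whether the efficiency loss is zero. If it is zero, network equilibria solve a convex program and can be found by price feedback. If it is positive, they can have any structure, they are PPAD-hard to approximate, and no procedure in which users know only their own utilities can find them with polynomial communication. Thus accepting a loss does not lead to a simpler network game. Within this class, the loss is exactly what makes the game hard.

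The reason is the following. At an inefficient equilibrium, some user takes capacity from another user whose marginal value is higher. The first user therefore controls a quantity that matters more to the second user than to himself, and the link acts as an amplifier. The gain may be barely above one, but amplifiers can be placed in series, and concave utilities supply the arithmetic between them.

Several earlier results are related. Price distortions can create multiple equilibria even in an economy with one consumer [13]. Mas-Colell [14] showed that the equilibrium price set of an exchange economy is essentially arbitrary; there the cause is income effects, which are absent from our model. PPAD-hardness is known for particular network games, including atomic splittable routing [15] and network Cournot competition [16]. Closest in spirit is the theorem of Chen, Paparas, and Yannakakis [17], which derives hardness of exchange equilibria from any "non-monotone" family of utilities. Our theorem ranges over mechanisms instead, and its dividing line is the price of anarchy. Roughgarden [18] derives efficiency loss from computational hardness; our implication runs in the opposite direction.

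Section 2 sets up the model, states the dichotomy (Theorem 1), and checks the assumptions for several mechanisms. Section 3 treats mechanisms with no loss. Section 4 contains the main construction, an exact embedding of fixed point problems into the network game of any mechanism with a loss (Theorem 6), and draws its consequences. Section 5 transfers the construction to networks in which each user cares only about the flow he can route. Section 6 concludes.

## 2 Background

### 2.1 The Network Game

A *link mechanism* divides one unit of capacity among $n\ge2$ *positions*. The user in position $i$ sends a message $m_i$ from an arbitrary nonempty set. He receives a rate $x_i(m)$ and pays $t_i(m)\in\mathbb R$. The rate vector lies in $\Delta=\{x\in\mathbb R^n_+:\sum_ix_i=1\}$.

A *network* has a set $J$ of links, each running a copy of the mechanism. We also write $J$ for their number. The network assigns the $n$ positions of each link to $n$ distinct users; for a symmetric mechanism, the order does not matter. Let $J_r$ be the set of links at which user $r$ holds a position. An allocation is a point $x\in\Delta^J$. We write $x^j\in\Delta$ for the rates at link $j$, and $x_r\in[0,1]^{J_r}$ for the rates of user $r$. The same convention applies to other arrays.

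Each user has a *utility* $V_r:[0,1]^{J_r}\to\mathbb R$, which is always assumed concave, nondecreasing, and Lipschitz. His payoff is $V_r(x_r)$ minus his total payment. We say that his *marginal values* at link $j$ lie in $[l,h]$ if an increase of $d$ in that rate always raises $V_r$ by between $ld$ and $hd$. The benchmark is the following problem.

*SYSTEM*:
$$\text{maximize}\quad V(x)=\sum_rV_r(x_r)\qquad\text{subject to}\quad x\in\Delta^J .$$

This is the general resource model of [2, Section 5]. A *routing network* is the special case of [2, Section 4]. There each user has a list of routes, each a nonempty subset of $J_r$, and $V_r(x_r)=U_r(d_r(x_r))$. Here $d_r(x_r)$ is the largest total flow that he can send on his routes within the rates $x_r$.

A message profile is an *$\epsilon$-equilibrium* if no user can gain more than $\epsilon$ by changing his messages. Since payoffs may be discontinuous, we use the following two notions.

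- An *equilibrium allocation* is a limit of allocations of $\epsilon$-equilibria as $\epsilon\to0$. This includes the allocation of every pure Nash equilibrium.
- An *$\epsilon$-approximate equilibrium allocation* is an allocation within distance $\epsilon$, in the maximum norm, of the allocation of an $\epsilon$-equilibrium.

For $\alpha\in\mathbb R^n_+$, the *linear game* $\alpha$ is the single link game in which position $i$ has utility $\alpha_ix_i$. Define
$$E=\{(\alpha,x):x\text{ is an equilibrium allocation of the linear game }\alpha\}.$$
An $\epsilon$-equilibrium for $\alpha$ is an $(\epsilon+\|\alpha-\alpha'\|_\infty)$-equilibrium for $\alpha'$. Hence $E$ is closed. Moreover, if $\epsilon_k\to0$, $\alpha^{(k)}\to\alpha$, and the allocations of $\epsilon_k$-equilibria for $\alpha^{(k)}$ tend to $x$, then $(\alpha,x)\in E$.

### 2.2 Assumptions and Main Result

Fix $m_{-i}$. The *menu* of position $i$ is the closure of the set of pairs $(y,s)$ such that $0\le y\le x_i(m_i,m_{-i})$ and $s\ge t_i(m_i,m_{-i})$ for some $m_i$. We call a mechanism *regular* if it satisfies the following three conditions.

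**A1 (Convex costs).** Every menu is convex.

**A2 (A single link is well posed).** For all utilities, the single link game has an equilibrium allocation. A user whose utility is strictly concave receives the same rate at all such allocations.

**A3 (No free capacity).** For every $\eta>0$ there is $\rho>0$ such that $(\alpha,x)\in E$, $\alpha_k>0$, and $\alpha_i\le\rho\alpha_k$ imply $x_i\le\eta$.

In particular, A3 gives
$$(\alpha,x)\in E,\quad\alpha\ne0,\quad\alpha_i=0\quad\Longrightarrow\quad x_i=0.\tag{1}$$

The mechanism has *no loss* if, on a single link and for all utilities, every equilibrium allocation solves *SYSTEM*. Otherwise it has *a loss*.

**Theorem 1** *Fix a regular mechanism with $n$ positions. Every network has an equilibrium allocation.*

*If the mechanism has no loss, then:*

1. *On every network, the equilibrium allocations are exactly the solutions of SYSTEM. They form a convex set, which is a single point if all utilities are strictly concave.*
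2. *On routing networks with rational piecewise linear utilities, an equilibrium allocation can be computed in polynomial time.*
3. *If marginal values are at most $L$, then $\lceil(4nJL/\epsilon)^2\rceil$ rounds of price feedback produce an $\epsilon$-approximate equilibrium allocation.*

*If the mechanism has a loss, then:*

4. *Every nonempty compact subset of $\mathbb R^d$ is an affine image of the set of equilibrium allocations of some network with $n$ users. Some network with strictly concave utilities has more than one equilibrium allocation.*
5. *For some constant $\epsilon>0$, computing an $\epsilon$-approximate equilibrium allocation is PPAD-hard on routing networks with rational piecewise linear utilities.*
6. *Finding a $J^{-3}$-approximate equilibrium allocation on networks with at most $J$ links requires $2^{\Omega(J^{1/3})}$ bits of randomized communication. This holds with $n$ users and bounded marginal values, when only two of the utilities are private.*

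*The constants in 5 and 6 depend on the mechanism.*

### 2.3 Reduction to Linear Utilities

A vector $\alpha_r$ is an *$\epsilon$-supergradient* of $V_r$ at $x_r$ if
$$V_r(y)\le V_r(x_r)+\alpha_r\cdot(y-x_r)+\epsilon\quad\text{for all }y\in[0,1]^{J_r}.$$
When $\epsilon=0$ it is a *supergradient*. The next lemma extends the decomposition in [2, Lemma 9] to general mechanisms and approximate equilibria.

**Lemma 2** *Assume A1. For each $r$, let $\mathcal A_r\subset\mathbb R_+^{J_r}$ be a product of compact intervals that contain the marginal values of $V_r$.*

*(a) If $m$ is an $\epsilon$-equilibrium with allocation $x$, then there are $\epsilon$-supergradients $\alpha_r\in\mathcal A_r$ at $x_r$ such that each $m^j$ is an $\epsilon$-equilibrium of the linear game $\alpha^j$.*

*(b) Let $m$ have allocation $x$. If each $\alpha_r\ge0$ is an $\epsilon$-supergradient at $x_r$, and each $m^j$ is an $\eta$-equilibrium of the linear game $\alpha^j$, then $m$ is an $(\epsilon+\eta\max_r|J_r|)$-equilibrium.*

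*(c) An allocation $x$ is an equilibrium allocation if and only if there are supergradients $\alpha_r\ge0$ at $x_r$ with $(\alpha^j,x^j)\in E$ for all $j$. In that case they can be chosen in $\mathcal A_r$.*

*Proof.* For (a), fix $r$ and let $V_r^*(\alpha)=\max_y[V_r(y)-\alpha\cdot y]$. The function $V_r$ has a supergradient in $\mathcal A_r$ at every interior point of the cube, and by taking limits, at every point. Therefore
$$V_r(y)=\min_{\alpha\in\mathcal A_r}[\alpha\cdot y+V_r^*(\alpha)].$$
Let $\mathcal K_j$ be the user's menu at link $j$, and let $t_j$ be his current payment there. Since $V_r$ is continuous and nondecreasing, his best attainable payoff is the supremum of $V_r(y)-\sum_js_j$ over the convex set $\prod_j\mathcal K_j$. By the minimax theorem [19], this supremum and the minimum over $\mathcal A_r$ can be exchanged. Thus some $\alpha\in\mathcal A_r$ satisfies
$$\big[\alpha\cdot x_r+V_r^*(\alpha)-V_r(x_r)\big]+\sum_{j\in J_r}\Big[\sup_{(y,s)\in\mathcal K_j}(\alpha_jy-s)-(\alpha_jx_{rj}-t_j)\Big]\le\epsilon .$$
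Every bracket is nonnegative, so each is at most $\epsilon$. This is (a).

For (b), a deviation that changes the user's rates to $y$ raises his utility by at most $\alpha_r\cdot(y-x_r)+\epsilon$. Net of payments, each link contributes at most $\eta$ to this bound.

For (c), necessity follows from (a) by passing to a limit. For sufficiency, choose at each link an $\eta$-equilibrium of the linear game $\alpha^j$ with allocation within $\eta$ of $x^j$. Apply (b), and let $\eta\to0$. $\square$

For a differentiable utility $U$ on a single link, we may take the interval $[U'(1),U'(0)]$. The slope in (c) is then $U'(x_i)$, even when $x_i$ is 0 or 1.

We will need an existence result in which the slopes need not be supergradients.

**Lemma 3** *Assume A1 and A2. Let $\Gamma$ assign to each $x\in\Delta^J$ a nonempty convex subset of $[0,L]^{nJ}$, and suppose that its graph is closed. Then there are $x$ and $\alpha\in\Gamma(x)$ with $(\alpha^j,x^j)\in E$ for all $j$. In particular, every network has an equilibrium allocation.*

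*Proof.* Fix $\eta>0$. For $\beta\in[0,L]^n$, consider a single link with utilities $\beta_iy+\eta(y-y^2/2)$. By A2 it has a unique equilibrium allocation $R_\eta(\beta)$. By Lemma 2(c), this is the unique $x$ with $(\beta+\eta(\mathbf 1-x),x)\in E$. Since $E$ is closed, $R_\eta$ is continuous.

By Kakutani's theorem, the correspondence $(x,\beta)\mapsto\{(R_\eta(\beta^j))_j\}\times\Gamma(x)$ has a fixed point. Any limit point of these fixed points as $\eta\to0$ proves the first claim. For the second, let $L$ bound all marginal values, and let $\Gamma(x)$ consist of the supergradients at $x$ with entries in $[0,L]$. $\square$

### 2.4 Examples

Let $E^*$ be the set of pairs $(\alpha,x)\in\mathbb R^n_+\times\Delta$ such that $x_i>0$ implies $\alpha_i=\max_k\alpha_k$. By Lemma 2(c), a mechanism satisfying A1 has no loss if and only if $E\subset E^*$.

**Example 1** Fix $\beta\in(0,1]$. Users bid $w_i\ge0$, and $W=\sum_iw_i$. Let $x_i=w_i/W$ and $t_i=x_iW^\beta$, with equal shares and no payments when $W=0$. This is the family of [4], and $\beta=1$ is Kelly's mechanism.

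If the other users bid $B>0$ in total, a rate $y<1$ costs $y(B/(1-y))^\beta$, which is increasing and convex. If $B=0$, the whole link is available at arbitrarily small cost. Thus A1 holds. The marginal cost at the current rate is $W^\beta/\varphi(x_i)$, where
$$\varphi(y)=\frac{1-y}{1-(1-\beta)y}.$$
We claim that $(\alpha,x)\in E$ if and only if, for some $p\ge0$,
$$\alpha_i\varphi(x_i)\le p\ \text{ for all }i,\quad\text{with equality if }x_i>0.\tag{2}$$

Suppose (2) holds. If $p>0$, then all $x_i<1$, and $w=p^{1/\beta}x$ is a Nash equilibrium. If $p=0$, use $w=\eta x$ with $\eta\to0$.

Conversely, consider $\epsilon$-equilibria with $\epsilon\to0$ and allocations tending to $x$. A zero bid is free, so $W$ is bounded, and we may assume that the bids converge. If $W\to0$, every user can obtain almost the whole link at vanishing cost. Then $\alpha_i(1-x_i)=0$ for all $i$, which is (2) with $p=0$. If $W$ has a positive limit, no $x_i$ equals 1, because such a user could keep almost all of the link at vanishing cost. The limit bids then form a Nash equilibrium, whose first order conditions are (2).

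As in [8, 2], maximizing the concave function $\sum_i\int_0^{x_i}U_i'(y)\varphi(y)\,dy$ over $\Delta$ yields supergradients satisfying (2). So an equilibrium allocation exists. Suppose that two such allocations have $x_i<x_i'$, where $U_i$ is strictly concave. Then $x_k>x_k'$ for some $k$, and (2) gives the contradiction
$$p\ge\alpha_i\varphi(x_i)>\alpha_i'\varphi(x_i')=p'\ge\alpha_k'\varphi(x_k')\ge\alpha_k\varphi(x_k)=p .$$
This proves A2.

Next, $1-y\le\varphi(y)\le1$. If $x_i>0$ and $k\ne i$, then (2) gives $\alpha_i\ge p\ge\alpha_k\varphi(x_k)\ge\alpha_kx_i$. This proves A3. Finally, if $0<\alpha_1<\alpha_2$ and all other slopes vanish, then (2) forces $x_1>0$. So the mechanism is regular and has a loss.

The same argument covers the two user mechanism of [3], in which bids are paid and the lower bidder receives $w_{\min}/(2w_{\max})$. There the marginal cost is $2w_{\max}/\varphi(x_i)$ with $\varphi(y)=\min\{1,2(1-y)\}$. $\square$

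For Kelly's mechanism, each pair satisfying (2) is realized by an exact equilibrium of the extended game of [2], using bids $px$ and rate requests $x$. Hence our equilibrium allocations are Nash equilibrium allocations of that game.

**Example 2** The following mechanism is in the style of Hurwicz [20]. User $i$ sends a bid $w_i>0$ and a price $p_i\ge0$. He receives $x_i=w_i/W$ and pays
$$t_i=p_{i+1}x_i+|p_i-W|,$$
with indices taken modulo $n$. His menu is $\{(y,s):0\le y\le1,\ s\ge p_{i+1}y\}$, so A1 holds.

At an $\epsilon$-equilibrium of a linear game, all announced prices are within $\epsilon$ of $W$, and each rate is an $\epsilon$-optimal demand at the price charged. Some rate is at least $1/n$, so $W$ is bounded. Taking limits gives $E\subset E^*$. Conversely, if $(\alpha,x)\in E^*$, choose positive bids with $w/W\to x$ and $W\to\max_i\alpha_i$, and let every user announce $W$. Hence $E=E^*$. By Lemma 2(c), the equilibrium allocations are the optimal ones. The mechanism is regular and has no loss. $\square$

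## 3 Mechanisms with No Efficiency Loss

In this case standard duality arguments suffice. The procedure below is the dual price algorithm used in flow control [21], with averaging.

**Theorem 4** *Statements 1–3 of Theorem 1 hold for every regular mechanism with no loss.*

*Proof.*

*Step 1: $E=E^*$.* We know that $E\subset E^*$. Let $(\alpha,x)\in E^*$ with all $\alpha_i>0$. On a single link with utilities $\alpha_ie^{x_i}(1-e^{-y})$, the unique solution of *SYSTEM* is $x$. By A2 and the absence of loss, $x$ is an equilibrium allocation, so $(\alpha,x)\in E$. Such pairs are dense in $E^*$, and $E$ is closed.

*Step 2: Equilibrium allocations are the optimal allocations.* If $x$ is an equilibrium allocation, Lemma 2(c) gives, for every allocation $y$,
$$V(y)\le V(x)+\sum_j\alpha^j\cdot(y^j-x^j)\le V(x).$$

For the converse, let $L$ bound all marginal values. For link prices $p\in[0,L]^J$, define
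$$D(p)=\sum_jp_j+\sum_r\max_y\Big[V_r(y)-\sum_{j\in J_r}p_jy_j\Big].$$
By the minimax theorem, the minimum of $D$ equals the optimal value of *SYSTEM*. If an allocation $x$ satisfies $D(p)-V(x)\le\xi$, then $(p_j)_{j\in J_r}$ is a $\xi$-supergradient of $V_r$ at $x_r$ for every $r$. Also, $(p_j\mathbf 1,x^j)\in E$ for every $j$. With $\xi=0$, Lemma 2(c) proves statement 1. Statement 2 follows, since *SYSTEM* is then a linear program. For general $\xi$, Lemma 2(b) shows that $x$ is an $\epsilon$-approximate equilibrium allocation for every $\epsilon>\xi$.

*Step 3: Price feedback.* Let $T=\lceil(4nJL/\epsilon)^2\rceil$ and $h=L/(n\sqrt T)$, and start from zero prices. In round $t$, each user reports a demand $y_r^{(t)}$ that is optimal at prices $p^{(t)}$, up to an error of $\epsilon/(4nJL)$ in each coordinate. Link $j$ computes its total demand $Y_j^{(t)}$. Its next price is the projection of $p_j^{(t)}+h(Y_j^{(t)}-1)$ onto $[0,L]$.

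The regret bound for projected gradient descent [22] gives, for all $q_j\in[0,L]$,
$$\sum_t(p_j^{(t)}-q_j)(1-Y_j^{(t)})\le\frac{L^2}{2h}+\frac{hTn^2}2=Ln\sqrt T .$$
Let bars denote time averages. Take $q_j=L$ if $\bar Y_j>1$, and $q_j=0$ otherwise. Convexity of $D$ and concavity of $V$ then give
$$D(\bar p)\le V(\bar y)-L\sum_j(\bar Y_j-1)_++\epsilon/2 .$$
Each link now reduces the average demands if their total exceeds one, and increases them otherwise, until the total is one. The resulting allocation $x$ satisfies $D(\bar p)-V(x)\le\epsilon/2$. Step 2 completes the proof. $\square$

Each demand needs only $O(\log(nJL/\epsilon))$ bits per coordinate, so the total communication is polynomial.

## 4 Mechanisms with an Efficiency Loss

We start with a small example of what a loss makes possible.

**Example 3** Two users share two links under Kelly's mechanism. Their utilities are
$$V_1(y_1,y_2)=\min\{y_1+y_2,1\}+y_2,\qquad V_2(y_1,y_2)=\min\{y_1+y_2,1\}+y_1 .$$
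For $z\in(0,1]$, let $y=z/(1+2z)$. Give user 1 the rates $(y,1-y)$, and user 2 the rates $(1-y,y)$. The vectors $(z,1+z)$ and $(1+z,z)$ are supergradients. Since $z(1-y)=(1+z)y$, condition (2) holds at both links. Thus every $y\in(0,1/3]$ gives a Nash equilibrium. Each user takes capacity on the link he values less, in order to replace what the other takes from him on the link he values more. $\square$

For the rest of this section we fix a regular mechanism with a loss. Constants may depend on it.

### 4.1 A Single Link as an Amplifier

The next lemma extracts from one inefficient equilibrium all that we need. A user in position 1, with marginal value at most $a$, can switch his rate between high and low. He can do so against any user in position 2 whose marginal value lies in an interval of length greater than $a$. The other positions are held at fixed rates.

**Lemma 5** *After relabeling the positions, there are positive rationals $a,b,\tau,\theta,M,\kappa_3,\dots,\kappa_n$ and a constant $\delta>0$, with $b-\tau>a$, $\theta\le1/2$, and $\sum_k\kappa_k<1$, for which the following holds.*

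*Let $\epsilon\le\delta$, and let $x$ be the allocation of an $\epsilon$-equilibrium of a linear game $\alpha$. Suppose that $\alpha_1\in[0,a]$ and $\alpha_2\in[\tau,b]$. Suppose also that, for $k\ge3$, $\alpha_k\in[0,M]$ is an $\epsilon$-supergradient of $M\min\{y,\kappa_k\}$ at $x_k$. Then:*

*(i) $|x_k-\kappa_k|\le\epsilon/\delta$ for $k\ge3$;*

*(ii) if $\alpha_1\ge a-\delta$, then $x_1>\theta$;*

*(iii) if $\alpha_1\le\delta$, then $x_1<\theta/3$.*

*The conclusions also hold, with $\epsilon=0$, if $(\alpha,x)\in E$ and $\alpha$ satisfies the same conditions with $\epsilon=0$.*

*Proof.* Choose $(\bar\alpha,\bar x)\in E\setminus E^*$, and relabel so that $\bar x_1>0$ and $\bar\alpha_1<\bar\alpha_2$. By (1), $\bar\alpha_1>0$. Choose rationals with
$$\bar\alpha_1<a<b-\tau<b<\bar\alpha_2,\qquad0<\theta<\min\{\bar x_1,1/2\}.$$
Let $\rho$ be given by A3 for $\eta=\bar x_1/5$, and choose a rational $M>b/\rho$.

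For $\kappa\ge0$ with $\sum_k\kappa_k\le1-\bar x_1/2$, let $Z(\kappa)$ be the set of pairs $(\alpha,x)\in E$ that satisfy the conditions on $\alpha$ with $\epsilon=0$. The supergradient condition says that $\alpha_k=0$ if $x_k>\kappa_k$, and that $\alpha_k=M$ if $x_k<\kappa_k$. The set of triples $(\kappa,\alpha,x)$ with $(\alpha,x)\in Z(\kappa)$ is compact.

*Step 1: On $Z(\kappa)$ we have $x_k=\kappa_k$ and $\alpha_k<M$ for all $k\ge3$. If $\kappa_k>0$, then $\alpha_k>0$.* Since $\alpha_2>0$, (1) shows that $x_k>0$ implies $\alpha_k>0$. Hence $x_k\le\kappa_k$ for all $k\ge3$. It follows that position 1 or position 2 has a rate of at least $\bar x_1/4$. Its slope is at most $b$, so A3 gives $\alpha_k<b/\rho<M$. Hence $x_k\ge\kappa_k$.

*Step 2: Let $\bar\kappa=(\bar x_3,\dots,\bar x_n)$. On $Z(\bar\kappa)$, $\alpha_1=a$ implies $x_1\ge\bar x_1$.* Suppose instead that $x_1<\bar x_1$. By Step 1, $x_k=\bar x_k$ for $k\ge3$, and so $x_2>\bar x_2$. Since $a>\bar\alpha_1>0$, there is an increasing, strictly concave $U_1$ with $U_1'(x_1)=a$ and $U_1'(\bar x_1)=\bar\alpha_1$. For instance, take $U_1'$ to be an exponential. For $i\ge2$, let
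$$U_i(y)=\min\{\alpha_i(y-\bar x_i),\ \bar\alpha_i(y-\bar x_i)\}.$$
Then $\bar\alpha_i$ is a supergradient of $U_i$ at $\bar x_i$, and $\alpha_i$ is a supergradient at $x_i$. For $i=2$ the latter uses $\alpha_2<\bar\alpha_2$ and $x_2>\bar x_2$. By Lemma 2(c), both $x$ and $\bar x$ are equilibrium allocations for these utilities. This contradicts A2.

*Step 3: Completing the proof.* By Step 2 and compactness, the implication "$\alpha_1=a$ implies $x_1>\theta$" holds on $Z(\kappa)$ for all admissible $\kappa$ near $\bar\kappa$. Fix such a $\kappa$ with positive rational entries. On $Z(\kappa)$ we also have $0<\alpha_k<M$ for $k\ge3$, and $\alpha_1=0$ implies $x_1=0$.

We claim that for small $\delta$, every pair $(\alpha,x)$ as in the statement satisfies (ii), (iii), and $\delta\le\alpha_k\le M-\delta$ for $k\ge3$. Otherwise a sequence of counterexamples with $\delta\to0$ would have a limit point in $Z(\kappa)$ that violates one of the three facts just listed.

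Finally, the $\epsilon$-supergradient inequality at $y=\kappa_k$ reads
$$\alpha_k(x_k-\kappa_k)_++(M-\alpha_k)(\kappa_k-x_k)_+\le\epsilon .$$
This gives (i). $\square$

We write $c=1-\sum_k\kappa_k$, and we call $\gamma=(b-\tau)/a>1$ the *gain* of the link.

### 4.2 Embedding Fixed Point Problems

A *circuit* consists of a finite set $G$ of *gates*. Each gate $g$ has a real variable $u_g$. It also has an *owner* and a *reader*, who are two distinct users. Finally, it has a pair of functions $A_g,B_g:\mathbb R^G\to\mathbb R$ with the following properties:

- both are concave, nonincreasing, and Lipschitz;
- both depend only on the variables of gates whose reader is the owner of $g$;
- the difference $f_g=B_g-A_g$ takes values in $[0,1]$.

Let $\Lambda_{gw}$ be a Lipschitz constant of both $A_g$ and $B_g$ in the variable $u_w$. It is then a Lipschitz constant of $f_g$ as well. Let $\Lambda\ge1$ bound all row sums and column sums of the matrix $(\Lambda_{gw})$. A *$\xi$-solution* is a vector $u$ with $|u_g-f_g(u)|\le\xi$ for all $g$. A *solution* is a 0-solution.

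The restriction on the range is easy to arrange. Write $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$. Then
$$\operatorname{clip}(B-A)=\min\{A+1,B\}-\min\{A,B\},\tag{3}$$
and both minima inherit concavity, monotonicity, and Lipschitz constants from $A$ and $B$. In particular, the *copy gate* $f_g(u)=\operatorname{clip}(u_w)$ arises from the pair $(A,B)=(-u_w,0)$, with $\Lambda_{gw}=1$.

**Theorem 6** *For every regular mechanism with a loss, there are constants $K,L,\epsilon_0>0$ with the following property. For every circuit, there is a network with at most $K\Lambda|G|$ links and marginal values at most $L$, together with an affine map $x\mapsto u(x)\in\mathbb R^G$, such that:*

*(a) the image of the set of equilibrium allocations is exactly the set of solutions;*

*(b) for $0<\epsilon\le\epsilon_0$, every $\epsilon$-approximate equilibrium allocation is mapped to a $K\Lambda^2\epsilon$-solution.*

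*The users are the owners and readers, together with auxiliary users; $n-2$ auxiliary users suffice. Apart from $G$, $\Lambda$, and the assignment of owners and readers, the only data on which a user's utility depends are the functions of the gates he owns. The links, the positions, and the map $u$ do not depend on these functions.*

*Proof.* The idea is to represent a gate by a group of links. The owner buys just enough of the group to make its variable equal to $f_g$, and the reader receives what remains. We first lengthen the circuit so that the gain $\gamma$ suffices to drive every gate.

*Step 1: Adding amplification.* Let $N_0=\lceil2/(\gamma-1)\rceil$ and $N_{\ell+1}=\lfloor\gamma N_\ell\rfloor$. Then $N_{\ell+1}\ge\frac{1+\gamma}2N_\ell$. Let $2k$ be the first even index with $N_{2k}\ge\Lambda N_0$. Geometric growth gives $k=O(\log2\Lambda)$ and $\sum_{\ell\le2k}N_\ell=O(\Lambda)$.

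For each gate $w=w_0$, add gates $w_1,\dots,w_{2k}$, each a copy of its predecessor. For even $\ell$, the gate $w_\ell$ has the same owner and reader as $w$; for odd $\ell$, they are exchanged. In the functions of the original gates, replace $u_w$ by $u_{w_{2k}}$. Solutions of the new circuit correspond one to one with solutions of the old, since all copies of a variable are equal at a solution.

Give $w_\ell$ the multiplicity $N_{w_\ell}=N_\ell$. In the new circuit, every gate $w$ satisfies
$$\sum_gN_g\Lambda_{gw}\le\gamma N_w .\tag{4}$$
From now on, "gate" refers to the new circuit.

*Step 2: The network.* Gate $g$ has $N_g$ links. On each of them, the owner holds position 1 and the reader holds position 2. Each position $i\ge3$ is held by an auxiliary user, who receives utility $M\min\{y,\kappa_i\}$ from it. We may use a separate auxiliary user for each such position, or one user for each index $i$ whose utility is the sum over links.

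Let $s_g$ and $s_g'$ be the total rates of the owner and the reader on the links of $g$. Define
$$u_g=\frac{3s_g}{N_g\theta}-1,\qquad v_g=\frac{3(cN_g-s_g')}{N_g\theta}-1 .$$
Thus $u_g$ depends only on the owner's rates, and $v_g$ only on the reader's. They agree when the auxiliary users receive the rates $\kappa_i$. The map $u(x)$ lists $u_g$ for the original gates.

An owner or reader $r$ has utility
$$V_r=\frac{a\theta}3\sum_{g\text{ owned by }r}N_g\min\{u_g+A_g(v),\ B_g(v)\}\;+\;\tau\sum_{w\text{ read by }r}s'_w .\tag{5}$$
This depends only on his own rates, and it is concave and nondecreasing in them. His marginal values in position 1 lie in $[0,a]$. On a link of a gate $w$ that he reads, they lie between $\tau$ and
$$\tau+a\sum_gN_g\Lambda_{gw}/N_w\le\tau+a\gamma=b,$$
by (4). These are the intervals of Lemma 5. We take $L=\max\{b,M\}$.

*Step 3: Approximate equilibria give approximate solutions.* Let $\epsilon_0=\delta\theta/3$ and $K_0=3n/(\delta\theta)$. Consider an $\epsilon$-equilibrium with $0<\epsilon\le\epsilon_0$, and take the slopes $\alpha$ given by Lemma 2(a). Lemma 5 applies at every link. Part (i) gives
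$$|u_g-v_g|\le K_0\epsilon .\tag{6}$$
We claim that also
$$|u_g-f_g(v)|\le K_0\epsilon .\tag{7}$$
Let $d=\epsilon/\delta$, so that $d\le\theta/3$.

Suppose that $u_g\le f_g(v)-3d/\theta$. Then $u_g<1$, so the owner's rate on some link of $g$ is below $\theta$. If this rate is raised by $d$, the first term of the minimum in (5) remains the smaller, and his utility rises by $ad$. The $\epsilon$-supergradient inequality gives $\alpha_1d\ge ad-\epsilon$ at this link. Thus $\alpha_1\ge a-\delta$, which contradicts (ii).

Suppose that $u_g\ge f_g(v)+3d/\theta$. Then $u_g>0$, so the owner's rate on some link of $g$ exceeds $\theta/3$. Lowering this rate by $d$ leaves his utility unchanged. Thus $\alpha_1d\le\epsilon$, that is, $\alpha_1\le\delta$. This contradicts (iii), and (7) is proved.

By (7), each $u_g$ is within $K_0\epsilon$ of $[0,1]$. Applying (6) and (7) to a copy gate, we get $|u_{w_{\ell+1}}-u_{w_\ell}|\le3K_0\epsilon$. Therefore
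$$|v_{w_{2k}}-u_w|\le(6k+1)K_0\epsilon .\tag{8}$$
By (7) and (8), $u(x)$ is a $\xi$-solution of the original circuit with $\xi=(1+(6k+1)\Lambda)K_0\epsilon$. Moving $x$ by $\epsilon$ moves $u(x)$ by at most $3\epsilon/\theta$, which adds at most $3(1+\Lambda)\epsilon/\theta$ to $\xi$. This proves (b). Letting $\epsilon\to0$ shows that equilibrium allocations are mapped to solutions.

*Step 4: Every solution comes from an equilibrium allocation.* Let $u^*$ be a solution of the new circuit. Choose supergradients $-\lambda^A_g$ of $A_g$ and $-\lambda^B_g$ of $B_g$ at $u^*$. Their entries satisfy $\lambda^A_{gw},\lambda^B_{gw}\in[0,\Lambda_{gw}]$. Given a number $z_g\in[0,1]$ for each gate, define the following slopes on every link of gate $w$:
$$\alpha_1=az_w,\qquad\alpha_2=\tau+\frac a{N_w}\sum_gN_g\big(z_g\lambda^A_{gw}+(1-z_g)\lambda^B_{gw}\big).\tag{9}$$
By (4), $\alpha_2\in[\tau,b]$.

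For an allocation $x$, let $\Gamma(x)$ be the set of slope arrays obtained as follows. Take $z_g=1$ if $u_g<u_g^*$, take $z_g=0$ if $u_g>u_g^*$, and take any $z_g\in[0,1]$ if $u_g=u_g^*$. Use (9) for positions 1 and 2. For each position $i\ge3$, use any supergradient of $M\min\{y,\kappa_i\}$ that lies in $[0,M]$. This correspondence has a closed graph and nonempty convex values. Let $(\alpha,x)$ be given by Lemma 3.

Lemma 5 applies at every link with $\epsilon=0$, so $v=u$. If $u_g<u_g^*$, then $z_g=1$, and (ii) gives $u_g>2$. If $u_g>u_g^*$, then $z_g=0$, and (iii) gives $u_g<0$. Both are impossible, since $u_g^*\in[0,1]$. Hence $u=v=u^*$.

The two terms of every minimum in (5) are therefore equal at $x$. The slopes (9) combine supergradients of these terms with weights $z_g$ and $1-z_g$, so they form supergradients of the utilities. By Lemma 2(c), $x$ is an equilibrium allocation. $\square$

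The size of the loss affects only the constants. A gain closer to one requires more links for each gate, but the correspondence in (a) remains exact.

### 4.3 Structure and Complexity of Equilibria

Gates can compute any smooth function.

**Lemma 7** *Let $F:[0,1]^d\to[0,1]$ be twice continuously differentiable, with all first and second partial derivatives bounded in absolute value by $H$. Then $F$ is the restriction to the cube of a gate function with all $\Lambda_{gw}\le3dH$.*

*Proof.* On the cube, let $A(u)=-dH\sum_w(u_w+u_w^2/2)$ and $B=F+A$. The Hessian of $F$ has norm at most $dH$, so both functions are concave. Their partial derivatives lie in $[-3dH,0]$. Extend $A$ to $\mathbb R^d$ by
$$v\mapsto\max_{u\in[0,1]^d}\Big[A(u)-3dH\sum_w(v_w-u_w)_+\Big],$$
and extend $B$ in the same way. The extensions are concave, nonincreasing, and $3dH$-Lipschitz in each variable. Now apply (3). $\square$

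**Theorem 8** *Statement 4 of Theorem 1 holds for every regular mechanism with a loss.*

*Proof.* After an affine change of coordinates, we may assume that the given compact set $S$ lies in $[0,1]^d$. Choose $u^0\in S$, and a smooth function $\psi:\mathbb R^d\to[0,1]$ whose zero set is $S$. The map
$$F(u)=u+\psi(u)(u^0-u)$$
sends the cube into itself, and its fixed points are exactly the points of $S$. Let user 1 own $d$ gates computing $u=F(u')$, as in Lemma 7. Let user 2 own $d$ copy gates computing $u'=u$. Each user reads the other's gates. Theorem 6(a) gives the first claim.

For the second claim, take $d=1$ and let user 2's gate again be a copy. Give user 1's gate the pair
$$A=\min\{3/2-4u',\,0\},\qquad B=\min\{5/2-4u',\,0\}.$$
Call the resulting network $\mathcal N$. Let $\mathcal N_0$ be obtained by using the pair $(0,0)$ instead, and $\mathcal N_1$ by using $(3/2-4u',\,5/2-4u')$. We take $\Lambda=4$ in all three cases, so the links are the same.

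In $\mathcal N_e$, for $e=0,1$, user 1's gate function is identically $e$. By (6)–(8), at an $\epsilon$-equilibrium of $\mathcal N_e$ all the variables $u_g$ and $v_g$ are within $O(\epsilon)$ of $e$. For small $\epsilon$, the utilities of $\mathcal N$ and $\mathcal N_e$ therefore agree on a neighborhood of its allocation.

Now add $\eta\sum_{j\in J_r}(x_{rj}-x_{rj}^2/2)$ to every utility in all three networks. The utilities become strictly concave. By Lemma 3, the perturbed $\mathcal N_e$ has an equilibrium allocation, and it is a limit of allocations of $\eta J$-equilibria of $\mathcal N_e$. Supergradients of a concave function are determined locally. So for small $\eta$, Lemma 2(c) shows that this is also an equilibrium allocation of the perturbed $\mathcal N$. The allocations for $e=0$ and $e=1$ are distinct. $\square$

We turn to dynamics. Suppose that each user acts only on his own utility, his own randomness, and past messages, and that messages have finite precision. Any such procedure is a communication protocol, an observation developed by Hart and Mansour [23]. We use the following result of Ganor, Karthik, and Pálvölgyi [24, Theorem 1.2], on a problem introduced in [25].

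*There are constants $\lambda,\xi_0>0$ for which the following holds. One party knows $F_1:[0,1]^d\to[0,1]^{d'}$, and the other knows $F_2:[0,1]^{d'}\to[0,1]^d$, where $d'=O(d)$ and both maps are $\lambda$-Lipschitz in the maximum norm. Then finding $u$ with $\|F_2(F_1(u))-u\|_\infty\le\xi_0$ requires $2^{\Omega(d)}$ bits of randomized communication.*

**Theorem 9** *Statement 6 of Theorem 1 holds for every regular mechanism with a loss.*

*Proof.* Each party first smooths his map. He extends it to the whole space by clipping its arguments, and convolves it with a product of smooth probability densities supported on $[-\sigma,\sigma]$. The result $\tilde F_i$ takes values in the cube and is within $\lambda\sigma$ of $F_i$. Its first partial derivatives are at most $\lambda$ in absolute value. Its second partial derivatives are $O(\lambda/\sigma)$, as one sees by placing one derivative on the map and one on the density. Fix the constant $\sigma$ so that $(1+\lambda)\lambda\sigma\le\xi_0/2$.

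Let user 1 own gates computing $u'=\tilde F_1(u)$, and let user 2 own gates computing $u=\tilde F_2(u')$. By Lemma 7, we may use a bound $\Lambda=O(d^2)$ that does not depend on the maps. Theorem 6 gives a network with $O(d^3)$ links. Its only private data are the utility of user 1, which depends on $F_1$, and the utility of user 2, which depends on $F_2$. Given a large $J$, choose $d=\Theta(J^{1/3})$ so that there are at most $J$ links.

A $J^{-3}$-approximate equilibrium allocation yields a $\xi$-solution $(u,u')$ with $\xi=K\Lambda^2J^{-3}$. Clip its coordinates to $[0,1]$. Each coordinate moves by at most $\xi$, so the result is an $O(\Lambda\xi)$-solution, and $\Lambda\xi=O(d^{-3})$. The clipped vector therefore satisfies
$$\|F_2(F_1(u))-u\|_\infty\le(1+\lambda)\big(\lambda\sigma+O(d^{-3})\big)\le\xi_0$$
for large $d$. The quoted lower bound applies. $\square$

This bound is unconditional, and it holds even if the users cooperate in looking for the equilibrium. In particular, it applies to every scheme based on finite precision price feedback.

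For computational hardness we use the Pure-Circuit problem of Deligkas, Fearnley, Hollender, and Melissourgos [26]. An instance consists of nodes and operations. The nodes of an operation are distinct, and each node is the output of exactly one operation. The task is to assign to each node a value in $\{0,1,\bot\}$, subject to the following rules.

- NOT: if the input is 0 or 1, the output is the opposite bit.
- NAND: if either input is 0, the output is 1. If both inputs are 1, the output is 0.
- PURIFY: at least one of the two outputs is 0 or 1. If the input is 0 or 1, both outputs equal it.

The problem is PPAD-complete, even when each node is the input of exactly one operation [26, Corollary 2.3].

**Theorem 10** *For every regular mechanism with a loss, there are $\epsilon>0$ and a finite list of rational piecewise linear utilities such that computing an $\epsilon$-approximate equilibrium allocation is PPAD-hard on networks whose utilities belong to the list.*

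*Proof.* Create one user for each operation and one gate for each node. A gate is owned by the operation that outputs its node, and read by the operation that takes the node as input. For inputs $u$ and $u'$, use the gate functions
$$\text{NOT: }\operatorname{clip}(2-3u),\qquad\text{NAND: }\operatorname{clip}(5-3u-3u'),$$
$$\text{PURIFY: }\operatorname{clip}(4u-1)\ \text{ and }\ \operatorname{clip}(4u-2).$$
Each is obtained from (3), with one of $A,B$ equal to zero and the other affine and nonincreasing. We may take $\Lambda=8$.

Given a $0.1$-solution, assign 0 to variables that are at most $0.1$, assign 1 to variables that are at least $0.9$, and assign $\bot$ to the rest. All variables lie in $[-0.1,1.1]$, so the NOT and NAND rules follow by substitution. For PURIFY, the first function equals 1 when $u\ge1/2$, and the second equals 0 when $u\le1/2$. Both equal 0 when $u\le0.1$, and both equal 1 when $u\ge0.9$. So the assignment is valid.

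Apply Theorem 6 with separate auxiliary users and $\epsilon=\min\{\epsilon_0,1/(640K)\}$. The utility (5) is determined by the type of the operation, up to the ordering of its links. The network has linear size and can be written down in polynomial time. $\square$

## 5 Routing Networks

The utilities (5) are of a general form. In this section we show that when they are rational and piecewise linear, they can be replaced by utilities of total flow. The first step converts a linear program into a flow problem, in the spirit of Itai [27]. It uses additional links whose capacities are fixed for the moment.

**Lemma 11** *Let $V$ be a rational piecewise linear utility on $[0,1]^k$. There are a rational $\lambda>0$, a rational vector $\kappa\in(0,1)^q$, and a list of routes on $k+q$ links, whose maximum flow $d$ satisfies*
$$\lambda\,d(x,\kappa)=V(x)+\text{constant}\qquad\text{for all }x\in[0,1]^k .$$

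*Proof.* After adding a constant, we may write $V(x)=\min_l(P_l\cdot x+Q_l)\ge1$, with rational data and $P_l\ge0$. Let $\lambda>0$ be a rational bound on all entries of the vectors $P_l$. Consider the following program in nonnegative variables $y,\bar y\in\mathbb R^k$ and $t\in\mathbb R$:
$$\begin{aligned}\text{maximize}\quad&\textstyle\sum_j(y_j+\bar y_j)+t\\ \text{subject to}\quad&y_j\le x_j,\qquad y_j+\bar y_j\le1\quad\text{for all }j;\\&\lambda t+P_l\cdot\bar y\le P_l\cdot\mathbf 1+Q_l\quad\text{for all }l.\end{aligned}$$
Given $\bar y$, the best choice of $t$ is $V(\mathbf 1-\bar y)/\lambda$. Raising $\bar y_j$ to $1-y_j$ therefore does not lower the objective. So we may take $\bar y=\mathbf 1-y$, and the optimal value is $k+V(x)/\lambda$.

Clear denominators in every constraint other than $y_j\le x_j$. Each such constraint then has nonnegative integer coefficients and a right hand side $h>0$. Replace it by a *pool* of $N$ new links of capacity $h/N$, where $N$ exceeds $h$ and all of its coefficients. Replace each variable by all the routes that use, from every pool, as many links as the variable's coefficient in that constraint. Routes for $y_j$ also use the original link $j$. All routes are nonempty.

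Given a feasible flow, let each variable be the total flow on its routes. Summing the capacity constraints over each pool shows that these values are feasible for the program. Conversely, given feasible values, split each one equally among its routes. This loads all links of a pool equally, so the flow is feasible. The two optimal values agree. $\square$

**Theorem 12** *Statement 5 of Theorem 1 holds for every regular mechanism with a loss, even when each user has a bounded number of routes. Moreover, some routing network has a continuum of equilibrium allocations that give one user distinct total flows.*

*Proof.* Let $\mathcal N$ be a network with rational piecewise linear utilities. We construct a routing network $\mathcal N'$. Replace each utility $V_r$ by $\tilde V_r=\lambda d$, as in Lemma 11, using new links for each user.

A new link has unit capacity and runs the mechanism. To give it an effective capacity of $\kappa$, place user $r$ in position 1. In position 2 place a new user with utility $M'\min\{y,1-\kappa\}$. In the other positions place new users with zero utility. Each new user has one route, consisting of this link. Here $M'$ is a rational number with $M'\ge\lambda/\rho$, where $\rho$ is given by A3 for $\eta=\kappa/2$.

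*Step 1: The new links behave as fixed capacities.* Let $(\alpha,x)\in E$. Suppose that $\alpha_1\in[0,\lambda]$, that $\alpha_2\in[0,M']$ is a supergradient of the second user's utility at $x_2$, and that the other slopes vanish. We claim that $x_1\le\kappa$, and that $x=(\kappa,1-\kappa,0,\dots,0)$ if $\alpha_1>0$.

If $x_2<1-\kappa$, then $\alpha_2=M'$. By A3 and (1), $x_2\ge1-\kappa/2$, a contradiction. Hence $x_2\ge1-\kappa$ and $x_1\le\kappa$. Now let $\alpha_1>0$. By (1), the positions $i\ge3$ receive nothing. If $x_2>1-\kappa$, then $\alpha_2=0$, which also contradicts (1). The claim follows.

By compactness, for each $\eta>0$ there is $\epsilon'>0$ such that
$$x_1\le\kappa+\eta,\qquad\alpha_1(\kappa-x_1)\le\eta\tag{10}$$
whenever the same hypotheses hold for an $\epsilon'$-equilibrium and an $\epsilon'$-supergradient.

*Step 2: Approximate equilibria of $\mathcal N'$ restrict to approximate equilibria of $\mathcal N$.* Consider an $\epsilon'$-equilibrium of $\mathcal N'$. Let user $r$ have rates $(x_r,w)$ on his old and new links, and let $(\alpha_r,\beta)$ be his slopes from Lemma 2(a). By (10), for every $y$,
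$$\begin{aligned}\tilde V_r(y,\kappa)&\le\tilde V_r(x_r,w)+\alpha_r\cdot(y-x_r)+\beta\cdot(\kappa-w)+\epsilon'\\&\le\tilde V_r(x_r,\kappa)+\alpha_r\cdot(y-x_r)+q(\lambda+1)\eta+\epsilon' .\end{aligned}$$
So $\alpha_r$ is a $(q(\lambda+1)\eta+\epsilon')$-supergradient of $V_r$ at $x_r$. By Lemma 2(b), the messages on the old links form an $\epsilon$-equilibrium of $\mathcal N$, provided that $\eta$ and $\epsilon'$ are small enough. The required $\epsilon'$ depends only on $\epsilon$, the mechanism, and the list of utilities that occur in $\mathcal N$.

Apply this to the networks of Theorem 10, taking also $\epsilon'\le\epsilon$. The list is finite, so $\epsilon'$ is a constant, and each user is replaced by a structure of bounded size. This proves the first claim.

*Step 3: Equilibrium allocations of $\mathcal N$ extend to $\mathcal N'$.* Let $x$ be an equilibrium allocation of $\mathcal N$, with supergradients $\alpha_r$ as in Lemma 2(c). The function
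$$w\mapsto\max_y[\tilde V_r(y,w)-\alpha_r\cdot y]$$
is concave, with marginal values in $[0,\lambda]$. At $w=\kappa$ the maximum is attained by $y=x_r$. If $\beta\in[0,\lambda]^q$ is a supergradient of this function at $\kappa$, then $(\alpha_r,\beta)$ is a supergradient of $\tilde V_r$ at $(x_r,\kappa)$.

Consider a new link $j$ with $\beta_j>0$, and play a single link game there in which position 1 has utility $\beta_jy$. By A2, Lemma 2(c), and Step 1, we obtain a pair in $E$ with allocation $(\kappa_j,1-\kappa_j,0,\dots,0)$. Its first slope is $\beta_j$, and its other slopes are supergradients for the new users. Since $E$ is closed, such a pair also exists for $\beta_j=0$. By Lemma 2(c), these allocations extend $x$ to an equilibrium allocation of $\mathcal N'$.

Finally, let $\mathcal N$ come from the circuit of two gates that copy each other. Its solutions are $u=u'\in[0,1]$. For a copy gate, $B_g$ vanishes on $[0,1]$. At the equilibrium allocations constructed in Theorem 6, the utility (5) therefore equals $\tau\sum_ws'_w$, which is strictly decreasing in $u$. By Lemma 11, the user's total flow in $\mathcal N'$ is also strictly decreasing in $u$. $\square$

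Lemma 3 and Theorems 4, 8, 9, and 12 together prove Theorem 1. For Kelly's mechanism, Theorem 12 and the remark after Example 1 show in particular that the extended network game of [2] can have a continuum of Nash equilibria, even with equal capacities.

## 6 Conclusion

An efficiency guarantee passes from a single link to a network, but the convex structure of equilibrium passes only if the guarantee is perfect. For regular mechanisms, the goal of reaching equilibrium quickly on every network by price feedback can be met exactly when there is no efficiency loss. None of this weakens the bound of [2]: every equilibrium of Kelly's mechanism, including those constructed here, retains 3/4 of the optimum.

The result also bears on the question, raised in [2], of whether that bound is related to the 4/3 bound for selfish routing with affine latencies [28]. Equilibria of that routing game solve a convex quadratic program. So unless all of PPAD is solvable in polynomial time, no polynomial time reduction can recover equilibria of the network pricing game from them.

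The assumptions delimit the result. Condition A3 cannot simply be dropped. A link may give away half of its capacity in equal shares, and sell the other half as in Example 2. This mechanism satisfies A1 and A2 and has a loss, yet its network equilibria maximize aggregate utility subject to fixed minimum rates, which is a convex program. We have not classified mechanisms with nonconvex costs, with multiple equilibria on a single link, or with elastic supply. Our lower bounds are worst case statements about pure equilibria, and the communication bound uses general concave utilities. They leave room for convergence on restricted networks, and for dynamics that achieve good average efficiency without settling at an equilibrium.
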